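\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\GN}{\mathcal{N}}
\newcommand{\EN}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\stab}{\operatorname{stab}}

\title{Graph Normalization: An Elementary Proof of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of Guigues' global convergence theorem for Graph
Normalization (GN), a dynamical system that approximates the Maximum Weight
Independent Set problem. The proof covers all graphs, all positive weights and
every regularization $\gamma>0$. It rests on one explicit Lyapunov function and
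on the inequalities $2ab\le a^2+b^2$ and $\log t\le t-1$. It needs no
Kurdyka-\L ojasiewicz theory and no preliminary argument keeping the iterates
away from the singularities of the map. It also shows that the relaxed objective
approaches its limit at the rate $o(1/k)$. We then turn to binarization for
$\gamma>1$. The assertion that every sequence tends to a stable maximal
independent set has counterexamples, and we prove that it holds for almost every
initialization.
\end{abstract}

\section{Introduction}

The Maximum Weight Independent Set (MWIS) problem asks for a heaviest set of
pairwise non-adjacent nodes in a weighted graph. It is NP-hard, and one way to
approximate it is to iterate a smooth map whose attractors encode feasible
solutions. Bomze's Replicator Dynamics for the clique problem \cite{bomze} are a
classical example. Graph Normalization (GN), which Guigues \cite{g20} derived
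from the Sinkhorn-Knopp algorithm \cite{sk}, is another: the value of each node
is divided by the total value of its closed neighborhood.

Guigues conjectured in \cite{g20} that this iteration always converges. The
central theorem of \cite{g26}, its Theorem~2, asserts this for a weighted and
regularized version of the map. The argument given there has three stages. The
update is identified with a Majorization-Minimization step for a quadratic
energy. The iterates are then confined to a compact set on which no denominator
vanishes. Finally, the theorem of Attouch, Bolte and Svaiter \cite{abs}, based on
the Kurdyka-\L ojasiewicz inequality, is invoked to exclude drift along a
continuum of fixed points. This last stage is delicate when some coordinates tend
to zero, and it has a gap in that case (Section~\ref{sec:convergence}).

Relative entropy is an older tool for such questions. It proves the convergence
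of multiplicative algorithms for convex problems \cite{eggermont}. In population
genetics, the entropy relative to a cluster point of the orbit serves the same
purpose for linear replicators, with no convexity assumption \cite{la}. We borrow
this idea, and describe the debt in Section~\ref{sec:related}.

In this paper, we show that for GN the entropy, corrected by one linear term,
replaces all three stages. The whole proof is
Appendices~\ref{app:mass} and~\ref{app:convergence}, and it quotes no outside
result. Section~\ref{sec:binary} treats the binarization theorem of \cite{g26} and
repairs its convergence clause. That part plays no role in the proof of global
convergence.

\section{Graph Normalization: Definitions and Basic Properties}
\label{sec:def}

Let $A$ be the adjacency matrix of a simple undirected graph on $\{1,\dots,n\}$,
and $N(i)$ the set of neighbors of $i$. Fix weights $w_i>0$ and a number
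$\gamma>0$, and put $v_i=\sqrt{w_i}$. The operations $\odot$ and $\oslash$, like
inequalities between vectors, act componentwise. MIS stands for \emph{maximal}
independent set, and $\1_S$ is the indicator vector of a set $S$.

\begin{definition}[Weighted Regularized Graph Normalization \cite{g26}]
Let $B:=I+\gamma\diag(v)^{-1}A\diag(v)$. A vector $x\ge0$ is
\textbf{normalizable} if $Bx>0$. The \textbf{WRGN} map and its sequences are
\[
\GN(x):=x\oslash Bx,\qquad x^{k+1}=\GN(x^k).
\]
\end{definition}

We use the weighted inner product, the \emph{mass} (the relaxed MWIS objective)
and the \emph{energy}:
\[
\ip{a}{b}:=\sum_i w_ia_ib_i,\qquad M(x):=\ip{\1}{x},\qquad
\EN(x):=\tfrac12\ip{x}{Bx}-M(x).
\]
Four properties follow from the definition.

\textbf{i) Symmetry:} $w_iB_{ij}=w_jB_{ji}\ge0$, so $\ip{a}{Bb}=\ip{Ba}{b}$.

\textbf{ii) Boundedness:} $Bx\ge x$, so $\GN(x)\in[0,1]^n$.

\textbf{iii) Scale Invariance:} $\GN(tx)=\GN(x)$ for $t>0$.

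\textbf{iv) Zero Nodes:} A node with $x_i^0=0$ stays at zero and has no effect on
the others, which stay positive. As in \cite[Section~2]{g26}, such nodes are
deleted from the graph, so that all iterates are positive.

\section{Mass Growth and Global Convergence}
\label{sec:convergence}

The first ingredient is a quantitative form of the monotonicity results of
\cite[Theorems~1 and~3]{g26}. For $x>0$ and $d=Bx$, define the \emph{defect}
\[
\Delta(x):=\sum_i w_ix_i\frac{(d_i-1)^2}{d_i},
\]
which vanishes exactly when $x$ is fixed. We prove in Appendix~\ref{app:mass}:

\begin{theorem}[Mass Growth]
\label{thm:mass}
Along any WRGN sequence, $M(x^{k+1})-M(x^k)\ge\Delta(x^k)$ for $k\ge1$, and
$\EN(x^k)-\EN(x^{k+1})\ge\frac12\Delta(x^k)$ for $k\ge0$.
\end{theorem}

It follows that a cluster point $p$ vanishes on the set $Z=\{i:(Bp)_i>1\}$. To
see that the sequence cannot drift away from $p$, we follow the relative entropy
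between $p$ and $x^k$. In one step it increases by at most a constant times the
mass carried by $Z$. Near $p$, that mass shrinks by a fixed factor at each step.
Adding a large multiple of it to the entropy therefore gives a nonincreasing
quantity. This yields the main theorem (proof in
Appendix~\ref{app:convergence}):

\begin{theorem}[Global Convergence]
\label{thm:convergence}
For any graph, any $w>0$, any $\gamma>0$ and any normalizable $x^0$, the WRGN
sequence converges to a single point $p$, and
\[
(Bp)_i\ge1,\qquad p_i\bigl((Bp)_i-1\bigr)=0\qquad\text{for all }i\in\supp(x^0).
\]
Thus, with the zero nodes of $x^0$ deleted, $p$ is a normalizable fixed point.
Moreover, $M(p)-M(x^k)=o(1/k)$.
\end{theorem}

This is \cite[Theorem~2]{g26}, with the bound $Bp\ge\1$ and the rate added. The
convention on zero nodes matters only for the word ``normalizable'', and there it
is unavoidable. On the path with three nodes, take $w=\1$, $\gamma=2$ and
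$x^0=(0,1,2)$. Each step multiplies $r=x_2/x_3$ by $(1+2r)/(2+r)\le4/5$. The limit
is $(0,0,1)$, which vanishes on the closed neighborhood of the first node.

\textbf{Limits on the boundary.}
In the verification of condition H2 of \cite{abs}, the proof in \cite{g26} bounds
the full gradient of the energy by a multiple of the step length. Such a bound
would force $Bp=\1$. It fails already on $K_2$ with $w=\1$ and $\gamma=2$: by the
computation above, $(1,2)$ tends to $p=(0,1)$, and $Bp=(2,1)$. The nodes that
violate the bound are those of $Z$, which our linear term handles.

\section{Stability and Binarization}
\label{sec:binary}

Following \cite{g26}, call a MIS $S$ \emph{$\gamma$-stable} if
\[
\stab(S):=\min_{i\notin S}(B\1_S)_i
=\gamma\min_{i\notin S}\sum_{j\in N(i)\cap S}\sqrt{w_j/w_i}>1,
\]
an empty minimum being $+\infty$. Theorem~4 of \cite{g26} asserts that for
$\gamma>1$ every sequence tends to such a set. Some exceptions must be allowed.
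On $K_2$ with $w=\1$, the positive vector $\1/(1+\gamma)$ is fixed, as the study
of $K_2$ in that paper also shows. The following statement has the same first
three items, and a corrected fourth (proof in Appendix~\ref{app:binary}):

\begin{theorem}[Binarization]
\label{thm:binary}
For any graph, any $w>0$ and any $\gamma>1$:
\begin{itemize}
\item Fractional Repulsivity: at a non-binary fixed point, the Jacobian of $\GN$
has an eigenvalue greater than $1$.
\item Binary Stability: the binary fixed points are the indicators of the MISes,
and $\1_S$ is asymptotically stable exactly when $S$ is $\gamma$-stable.
\item Optimality: a MWIS $S$ has $\stab(S)\ge\gamma$.
\item Convergence: for Lebesgue-almost every $x^0$, the limit of the sequence is
the indicator of a $\gamma$-stable MIS.
\end{itemize}
\end{theorem}

In particular, a random start with a density produces a binary limit with
probability one. No genericity assumption on $w$ or $\gamma$ is needed.

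\section{Relation to Replicator Dynamics and Multiplicative Updates}
\label{sec:related}

Lyubich, Maistrovskii and Ol'khovskii \cite{lmo} and Losert and Akin \cite{la}
proved that the orbits of the discrete replicator with symmetric \emph{linear}
fitness converge. The strategy of proving that a cluster point is the limit by
means of the entropy relative to it, with separate care for the types that die
out, comes from this literature; \cite{la} is the closest precedent for our
argument. WRGN is a replicator with \emph{reciprocal} fitness \cite{g26}, so those
theorems do not cover it. The reciprocal is in fact helpful. The entropy changes
by terms $+\log(Bx)_i$, and $\log t\le t-1$ bounds these from above by linear
functions, leaving no remainder to estimate.

In the variable $y=v\odot x$, the map reads $y\mapsto y\odot v\oslash Hy$ with
$H=I+\gamma A$. This is the form of the image space reconstruction algorithm
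\cite{isra} and of the Lee-Seung update \cite{ls}. Eggermont \cite{eggermont}
proved convergence for least squares problems, where $H$ is positive
semidefinite, using a weighted Kullback-Leibler divergence. Here $H$ is indefinite
as soon as $\gamma>1$ and the graph has an edge. Our proof uses only that $H$ is
symmetric and entrywise nonnegative with a positive diagonal. Among recent works
on boundary limits, Orabona \cite{orabona} also bounds an error term by the mass
of certain inactive coordinates, for a different algorithm and in a
convex-concave setting.

The last item of Theorem~\ref{thm:binary} follows a standard scheme, used for
replicators by Mehta, Panageas and Piliouras \cite{mpp}: cover the unstable fixed
points by countably many neighborhoods, each of which traps only a null set. The
local step usually quotes the center-stable manifold theorem. That theorem gives
no null set when $\stab(S)=1$, so we combine the classical invariant cone argument
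with a volume estimate.

\section{Conclusion}

The convergence of Graph Normalization follows from the symmetry of $B$, the
growth of the mass and the concavity of the logarithm. Normalizability of the
limit is a consequence of convergence and need not be established first. For
$\gamma>1$, the limit is a stable maximal independent set outside a null set of
initializations.

\appendix

\section{Proof of Theorem~\ref{thm:mass} (Mass Growth)}
\label{app:mass}

Let $x>0$, $d=Bx$ and $x^+=x\oslash d$. From $2/(d_id_j)\le d_i^{-2}+d_j^{-2}$ and
symmetry we recover an inequality of \cite{ls,g26}:
\begin{equation}
\label{eqn:image}
\ip{x^+}{Bx^+}=\sum_{i,j}w_iB_{ij}\frac{x_ix_j}{d_id_j}
\le\sum_{i,j}w_iB_{ij}\frac{x_ix_j}{d_i^2}=M(x^+).
\end{equation}
Expanding the square in the defect gives
\begin{equation}
\label{eqn:defect}
\Delta(x)=\ip{x}{Bx}-2M(x)+M(x^+).
\end{equation}
If $x=x^k$ with $k\ge1$, then $\ip{x}{Bx}\le M(x)$ by \eqref{eqn:image} at the
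previous step, so $\Delta(x)\le M(x^+)-M(x)$. For any $x>0$, the two displays also
give $2\EN(x^+)\le-M(x^+)=2\EN(x)-\Delta(x)$. \qed

\section{Proof of Theorem~\ref{thm:convergence} (Global Convergence)}
\label{app:convergence}

Delete the zero nodes. The sequence is bounded, so it has a cluster point
$p\ge0$. Put $c=Bp$; we do not assume $c>0$. By Theorem~\ref{thm:mass},
$M(x^k)\uparrow M(p)$ for $k\ge1$, and $\Delta(x^k)\to0$. As $Bx^k$ is bounded,
$x_i^k((Bx^k)_i-1)^2\to0$, so
\begin{equation}
\label{eqn:compl}
p_i(c_i-1)=0\qquad\text{for all }i.
\end{equation}

\textbf{The Lyapunov function.}
Let $Z=\{i:c_i>1\}$, fix $K>\max_ic_i$, and define for $x>0$
\[
L(x):=\sum_iw_i\Bigl(x_i-p_i+p_i\log\frac{p_i}{x_i}\Bigr)+K\sum_{i\in Z}w_ix_i,
\]
with $0\log0=0$. The $i$th term of the first sum is convex in $x_i$, nonnegative,
and zero only at $x_i=p_i$. By \eqref{eqn:compl}, $p$ vanishes on $Z$. Hence
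$L\ge0$, and $L(x)\to0$ if and only if $x\to p$.

\textbf{One step.}
Let $x=x^k$ and $d=Bx$. By $\log t\le t-1$ and symmetry,
\[
\sum_iw_ip_i\log d_i\le\ip{p}{Bx-\1}=\ip{c}{x}-M(p).
\]
Since $c_i-1\le0$ outside $Z$, we obtain
\begin{align*}
L(x^{k+1})-L(x)
&=M(x^{k+1})-M(x)+\sum_iw_ip_i\log d_i-K\sum_{i\in Z}w_ix_i(1-1/d_i)\\
&\le M(x^{k+1})-M(p)+\sum_{i\in Z}w_ix_i\bigl[c_i-1-K(1-1/d_i)\bigr].
\end{align*}
As $x\to p$, each bracket tends to $(c_i-1)(1-K/c_i)<0$. So there is an
$\varepsilon>0$ such that
\begin{equation}
\label{eqn:descent}
L(x^k)<\varepsilon\quad\Longrightarrow\quad
L(x^{k+1})-L(x^k)\le M(x^{k+1})-M(p)\le0 .
\end{equation}

\textbf{Convergence.}
Because $p$ is a cluster point, $\liminf L(x^k)=0$. Once $L(x^k)<\varepsilon$, the
values of $L$ never increase again, by \eqref{eqn:descent}. Therefore
$L(x^k)\to0$, that is, $x^k\to p$.

\textbf{The limit.}
If $c_i<1$, then $x_i^{k+1}/x_i^k=1/(Bx^k)_i$ eventually exceeds a constant greater
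than $1$, which contradicts $0<x_i^k\le1$. Thus $c\ge\1$. So $p$ is normalizable,
and it is fixed by \eqref{eqn:compl}. Finally, summing \eqref{eqn:descent} shows
that the nonincreasing sequence $M(p)-M(x^k)$, $k\ge1$, is summable, hence
$o(1/k)$. \qed

\section{Proof of Theorem~\ref{thm:binary} (Binarization)}
\label{app:binary}

The first three items follow the lines of \cite{g26}, with the case $\stab(S)=1$
added. Let $p$ be a normalizable fixed point and $c=Bp$, so that $c_i=1$ on
$\supp(p)$. The map $\GN$ is smooth near $p$ in $\R^n$, with
\begin{equation}
\label{eqn:jac}
(\GN'(x)a)_i=\frac{a_i-\GN(x)_i\,(Ba)_i}{(Bx)_i}.
\end{equation}
Thus $J:=\GN'(p)$ is block triangular. Its diagonal blocks are the restriction of
$I-\diag(p)B$ to $\supp(p)$, and $\diag(1/c_i)$ on the other nodes. For an edge
$ij$, the vector $u^{ij}:=e_i/v_i-e_j/v_j$ satisfies
\begin{equation}
\label{eqn:edge}
\ip{u^{ij}}{Bu^{ij}}=2-2\gamma<0.
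\end{equation}

\textbf{Fractional repulsivity.}
If $\supp(p)$ is independent, then $p_i=c_i=1$ on it. So the support of a
non-binary $p$ contains an edge. On the support, $\diag(p)B$ is self-adjoint for
the inner product $\sum w_ia_ib_i/p_i$, with quadratic form $\ip{a}{Ba}$. By
\eqref{eqn:edge} it has a negative eigenvalue, so $J$ has one greater than $1$.

\textbf{Binary stability.}
For $p=\1_S$, the condition $c_i=1$ on $S$ says that $S$ is independent, and $c>0$
then says that it is maximal. The eigenvalues of $J$ are $0$ and the $1/c_i$ with
$i\notin S$, so $\stab(S)>1$ implies asymptotic stability. Suppose instead that
$c_i\le1$ for some $i\notin S$, and pick $j\in N(i)\cap S$. For small $t>0$ we have
$p+tu^{ij}\ge0$ and
\[
\EN(p+tu^{ij})-\EN(p)=tv_i(c_i-1)+t^2(1-\gamma)<0 .
\]
By continuity, there are positive points arbitrarily close to $p$ with energy
below $\EN(p)$. By Theorem~\ref{thm:mass}, their orbits do not tend to $p$.

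\textbf{Optimality.}
Let $S$ be a MWIS and $i\notin S$. Exchanging $N(i)\cap S$ for $i$ cannot increase
the weight, so
$v_i^2\le\sum_{j\in N(i)\cap S}v_j^2\le(\sum_{j\in N(i)\cap S}v_j)^2$.
Hence $(B\1_S)_i\ge\gamma$.

\textbf{Convergence from almost every point.}
Call a fixed point $p$ \emph{bad} if $Bp\ge\1$ and $p$ is not the indicator of a
$\gamma$-stable MIS. By Theorem~\ref{thm:convergence}, it suffices to show that the
positive points with a bad limit form a null set. For an open set $U$, let
\[
T_U:=\{x>0:\GN^k(x)\in U\text{ for all }k\ge0\}.
\]

\begin{lemma}[Trapped Orbits]
\label{lem:trap}
Every bad fixed point has an open neighborhood $U$ for which $T_U$ is null.
\end{lemma}

We first deduce the claim from the lemma. Connected components evolve
independently, so we may take the graph connected. Countably many of the sets $U$
cover the bad points, and an orbit with a bad limit enters one of the
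corresponding sets $T_U$. If $x\in T_U$, then $tx\in T_U$ for $t$ near $1$, by scale
invariance. Hence $\widehat T_U:=\bigcup_{t>0}tT_U$ is already the union over
rational $t$, and is null.

Put $\Psi(x)=M(x)\GN(x)$. In logarithmic coordinates its Jacobian is
$I-Q+\1\mu^T$, where $Q_{ij}=B_{ij}x_j/(Bx)_i$ is a stochastic matrix and
$\mu_j=w_jx_j/M(x)$ a probability vector. A kernel vector $a$ satisfies
$a-Qa=-(\mu^Ta)\1$. The left side is nonnegative where $a$ is largest and
nonpositive where $a$ is smallest, so $\mu^Ta=0$ and $a=Qa$. The maximum of $a$
then spreads along edges, so $a$ is constant, hence zero. Thus $\Psi$ is a local
diffeomorphism of the positive orthant, and preimages of null sets under $\Psi$
are null. Since $\Psi^k(x)$ is a positive multiple of $\GN^k(x)$, the points with a
bad limit lie in the null set $\bigcup_{k,U}\Psi^{-k}(\widehat T_U)$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
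Split $\R^n=E\oplus E'$ into the $J$-invariant subspaces belonging to the
eigenvalues of modulus $\ge1$ and $<1$, and let $\pi$ be the projection on $E$
along $E'$. As $p$ is bad, $E\ne\{0\}$. Choose norms with $|Ja|\ge\beta|a|$ on $E$
and $|Jb|\le\alpha|b|$ on $E'$, where $0<\alpha<\beta$. For a small $\eta>0$, let
\[
C:=\{a+b:\ a\in E\setminus\{0\},\ b\in E',\ |b|\le\eta|a|\}.
\]
The matrix $J$ maps $C$ into its interior. By compactness, every matrix in some
ball around $J$ maps $C$ into $C$. Take for $U$ a small ball around $p$ on which
$\GN'$ stays in that ball of matrices. Averaging $\GN'$ over a segment shows that
$x,y\in U$ and $x-y\in C$ imply $\GN(x)-\GN(y)\in C$.

Fix a translate $\Sigma$ of $E$. Let $\Sigma_k$ be the relatively open set of
positive $x\in\Sigma$ whose iterates $x^0=x,\dots,x^k$ lie in $U$. By invariance of
$C$, the map $\phi_k:=\pi\circ\GN^k:\Sigma_k\to E$ is injective and has an
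invertible derivative. Moreover $(\GN^k)'(x)E\subset C\cup\{0\}$. Let $G_k$ be the
inverse of $\pi$ on this subspace. Then $|G_ka-a|\le\eta|a|$ for $a\in E$, and the
chain rule gives
\[
\phi_{k+1}'=W_k\,\phi_k',\qquad W_k:=\pi\,\GN'(x^k)\,G_k,\qquad\phi_0'=I.
\]
We shall find a function $\rho>0$, integrable on $\Omega:=\pi(U\cap\{x>0\})$, such
that $f_k:=\rho(\phi_k)\,|\det\phi_k'|\to\infty$ at every point of
$T_U\cap\Sigma$. A change of variables gives
$\int_{\Sigma_k}f_k\le\int_\Omega\rho$. By Fatou's lemma, $T_U\cap\Sigma$ is then
null in $\Sigma$, and by Fubini's theorem the Borel set $T_U$ is null.

\textbf{Case 1: $p$ is not binary.}
By fractional repulsivity, $|\det(J|_E)|>1$. For $\eta$ and then $U$ small enough,
$|\det W_k|$ exceeds a constant greater than $1$. Take $\rho=1$.

\textbf{Case 2: $p=\1_S$ and $D:=\{i\notin S:c_i=1\}$ is nonempty.}
By \eqref{eqn:jac}, $E'=\{a:a_D=0\}$, and $E$ has the basis
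$g_i=e_i-\sum_{j\in S}B_{ji}e_j$, $i\in D$. In this basis $\pi x=x_D$ and
\[
W_k=\diag(x_D^{k+1}\oslash x_D^k)\bigl(I-\diag(x_D^{k+1})R_k\bigr),
\qquad (R_k)_{ij}:=(BG_kg_j)_i .
\]
We have $(Bg_i)_i=1-\gamma^2|N(i)\cap S|\le1-\gamma^2<0$. So for small $\eta$ the
matrices $R_k$ are uniformly bounded, with diagonal entries at most $-2\kappa$ for
a fixed $\kappa>0$. Put
\[
s_k=\sum_{i\in D}x_i^k,\qquad\sigma_k=s_1+\dots+s_k,\qquad
\Pi_k=\prod_{i\in D}x_i^k.
\]
For small $U$, the second factor of $W_k$ has determinant at least
$1+2\kappa s_{k+1}-O(s_{k+1}^2)\ge e^{\kappa s_{k+1}}$. Therefore
\begin{equation}
\label{eqn:volume}
|\det\phi_k'|\ge e^{\kappa\sigma_k}\,\Pi_k/\Pi_0 .
\end{equation}
For $i\in D$ and $k\ge1$, the bound $x^k\le\1$ gives
\[
\log(x_i^k/x_i^{k+1})\le(Bx^k)_i-1=(B(x^k-p))_i\le\sum_{j\notin S}B_{ij}x_j^k .
\]
The nodes $j\notin S\cup D$ have $c_j>1$, so for small $U$ their values decay
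geometrically along a trapped orbit. Summing over $i$ and over time, we get
$\Pi_k\ge\delta e^{-\lambda\sigma_k}$, where $\lambda=\sum_{i,j}B_{ij}$ and
$\delta>0$ depends on the orbit. This forces $\sigma_k\to\infty$, since otherwise
$s_k\to0$ while $\Pi_k$ stays away from zero. Take
$\rho(z)=\prod_{i\in D}z_i^{\tau-1}$ with $\tau=\kappa/(2\lambda)$. It is
integrable on $\Omega$, and \eqref{eqn:volume} gives
\[
f_k\ge e^{\kappa\sigma_k}\,\Pi_k^{\tau}/\Pi_0
\ge\delta^{\tau}e^{\kappa\sigma_k/2}/\Pi_0\longrightarrow\infty.\qedhere
\]
\end{proof}

\end{document}
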